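# Variance-Dependent Arm Identification with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many arms a player must hold at once in order to find an $\epsilon$-optimal arm at a variance-dependent cost. Arms with rewards in $[0,1]$ and unknown variances $\sigma_i^2$ arrive in a single pass, and at most $M$ of them fit in memory. We give an algorithm that succeeds with probability $1-\delta$ using
$$O\Big(\sum_i\Big(\frac{\sigma_i^2}{\epsilon^2}+\frac1\epsilon\Big)\big(\ln\delta^{-1}+\ln^{(2M)}\epsilon^{-1}\big)\Big)$$
samples in expectation, where $\ln^{(k)}$ is the $k$-fold logarithm. The last factor is optimal for every fixed $M$ and every $\delta\le\min\{0.1,1/(2M)\}$, so each additional arm of memory is worth exactly two logarithms. In particular, the $\ln\ln\epsilon^{-1}$ term in the bound of Lu, Tao and Zhang is unavoidable with one arm of memory, and $\Theta(\log^*\epsilon^{-1})$ arms are necessary and sufficient to remove it. For the variance-independent rate, by contrast, one arm is known to suffice.

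## 1 Introduction

In a stochastic multi-armed bandit, each sample of arm $i$ is an independent reward in $[0,1]$ with unknown mean $\theta_i$ and unknown variance $\sigma_i^2$. Let $\theta^*=\max_i\theta_i$. An arm is *$\epsilon$-optimal* if $\theta_i\ge\theta^*-\epsilon$. An algorithm is *$(\epsilon,\delta)$-correct* if, on every instance, it names such an arm with probability at least $1-\delta$. The natural variance-dependent cost of this task is
$$\Phi=\sum_{i=1}^n c_i(\epsilon),\qquad\text{where } c_i(\eta)=\frac{\sigma_i^2}{\eta^2}+\frac1\eta .$$

Lu, Tao and Zhang (2021) solve it with $O(\Phi(\ln\delta^{-1}+\ln\ln\epsilon^{-1}))$ samples. Their grouped median elimination repeatedly shrinks the total variance of the active arms. Each round leaves up to $O(\ln\epsilon^{-1})$ arms in a recycle bin, to be sampled again at the end. In this paper we ask whether putting arms aside is inherent in adapting to variances and, if it is, how many must be put aside.

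We use the streaming model. Arms $1,2,\dots,n$ arrive in an arbitrary fixed order, and only arms in memory can be sampled. An algorithm with *memory $M$* may request the next arm only when it holds at most $M-1$ arms. It learns that the stream has ended when a request fails. A discarded arm cannot be sampled again, but it may still be named as the answer. Only arms count toward the memory.

An algorithm has *overhead* $\rho$ if its expected number of samples is at most $\rho\,\Phi$ on every instance. Throughout, $0<\epsilon,\delta\le0.1$ and hidden constants are absolute. We write $\ln^{(k)}$ for the $k$-th iterate of $u\mapsto\max\{1,\ln u\}$, and $\log^*u$ for the least $k$ with $\ln^{(k)}u=1$.

### 1.1 Related Works

Without memory limits, the worst-case sample complexity is $\Theta(n\epsilon^{-2}\ln\delta^{-1})$ (Even-Dar et al., 2002; Mannor and Tsitsiklis, 2004). The bound of Lu et al. (2021) quoted above holds with probability $1-\delta$, and it is the best we know of for unknown variances. Zhou and Tian (2022) avoid its doubly logarithmic term for sub-Gaussian arms whose variance proxies are all given in advance. Exact identification has doubly logarithmic terms of a different origin, namely the unknown gaps (Farrell, 1964; Chen et al., 2017). For unit-variance Gaussian arms, these were recently settled by Aronow et al. (2026) and Yao et al. (2026).

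Assadi and Wang (2020) introduced streaming exploration. They reached the rate $O(n\epsilon^{-2}\ln\delta^{-1})$ with one extra stored arm when the best arm leads by at least $\epsilon$. Without that promise, they and Maiti et al. (2021) use $O(\log^*n)$ arms. Jin et al. (2021) then showed that $M=1$ suffices in the model above, so memory is irrelevant to the worst-case rate. Gap-dependent rates need linear memory or several passes (Assadi and Wang, 2022, 2024; Karpov and Wang, 2025). None of these streaming results depends on the variances.

### 1.2 Our Results

**Theorem 1.1 (Restatement of Theorem 5.1).** For every $M\ge1$, there is an $(\epsilon,\delta)$-correct algorithm with memory $M$ and overhead $O(\ln\delta^{-1}+\ln^{(2M)}\epsilon^{-1})$.

For $M=1$, this attains the bound of Lu et al., in expectation, without ever returning to an arm. Every $M\ge2$ improves on that bound, and $M=\lceil\frac12\log^*\epsilon^{-1}\rceil$ gives $O(\Phi\ln\delta^{-1})$ samples.

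**Example 1.** Take Bernoulli arms with means $\frac12,\frac13,\dots,\frac1{n+1}$ in any order, with $\epsilon=1/n$ and $\delta=0.1$. Then $\Phi=O(n^2\ln n)$. Memory $2$ gives $O(n^2\ln n\cdot\ln^{(4)}n)$ samples, whereas the earlier streaming guarantees are $O(n^3)$.

The next theorem shows that the number of logarithms is right.

**Theorem 1.2 (Restatement of Theorem B.1).** Let $L$ be an integer with $(1-\delta)L\ge M-\frac12$. Every $(\epsilon,\delta)$-correct algorithm with memory $M$ has overhead
$$\Omega\big(\ln\delta^{-1}+L^{-3}\ln^{(2L)}\epsilon^{-1}\big).$$

If $\delta\le1/(2M)$, we may take $L=M$, and the two theorems match for each fixed $M$. For any $\delta\le 0.1$ we may take $L=2M$, which gives $\log^*\epsilon^{-1}\le4M+\log^*O(\rho M^3)$ for an algorithm with overhead $\rho$. This yields the following.

**Corollary 1.3.** For fixed $\delta$, memory $\Theta(\log^*\epsilon^{-1})$ is necessary and sufficient for the overhead to stay bounded as $\epsilon\to0$.

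The lower bound survives if each variance is revealed, up to a factor of two, when its arm arrives. Memory is needed because the variances of *future* arms are unknown.

**Theorem 1.4 (Restatement of Theorem 3.2).** If the whole sequence of variances is given in advance, then memory $1$ suffices for overhead $O(\ln\delta^{-1})$.

### 1.3 Organization and Proof Outline

Section 2 builds the estimation tools. Each arm receives a *weight*, which is a rough estimate of $c_i(\epsilon)$. Section 3 presents Scan, which stores no arm between arrivals and pays $\ln\ln\epsilon^{-1}$ in overhead. It is a weighted version of the algorithm of Jin et al. (2021).

Section 4 contains the key component, Filter. With one stored arm and overhead about $\ln\ln R$, it divides the total weight of a stream by about $R$ while preserving a nearly optimal arm. The next stage can therefore afford an overhead polynomial in $R$, and this is the source of the two logarithms. Section 5 chains $M-1$ filters in front of Scan.

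Several ideas come from earlier work. Measuring progress by total variance is due to Lu et al. (2021). A "king" whose budget is supplied by its challengers is due to Assadi and Wang (2020). Chains of one-arm levels appear in their paper and in Maiti et al. (2021). What is new in Filter is the rule for retiring a king and the schedule for re-estimating it.

Appendix B proves the lower bound. The variances double along the stream. Since the stream may end at any time, an arm that arrived $t$ steps ago can have yielded only about $\rho\, 2^t$ nats of evidence. Singling it out among $K$ positions takes $\ln K$ nats, so it must be held for about $\ln\ln K$ steps. We hide a better arm inside this waiting period and recurse. Section 6 lists open problems.

## 2 Variance-Dependent Estimation and Comparison

Every call to a procedure uses fresh samples. In this section $0<\eta\le1$ and $\lambda\ge2$. The lemmas are proved in Appendix A.

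### 2.1 Weight and Mean Estimation

Like Lu et al. (2021), we estimate variances from paired differences. We then amplify the confidence by the standard median trick.

> **Algorithm 1:** Weight$(i,\eta)$
> 1. Let $t=\lceil1/\eta\rceil$ and draw $X_1,\dots,X_{2t}$ from arm $i$.
> 2. Output $w=(1+Z)/\eta$, where $Z=\frac12\sum_{r=1}^t(X_r-X_{r+t})^2$.

**Lemma 2.1.** Weight$(i,\eta)$ uses at most $4/\eta$ samples. Its output satisfies $1/\eta\le w\le2/\eta^2$, $\ \mathbb E[w]\le2c_i(\eta)$ and $\mathbb E[1/w]\le5/c_i(\eta)$.

> **Algorithm 2:** Est$(i,\eta,\ell)$, for $\ell\ge1$
> 1. Perform $2\lceil\ell\rceil-1$ trials. In each, compute $w\leftarrow$ Weight$(i,\eta)$ and average $\lceil60w\rceil$ further samples.
> 2. Output the median $\hat\theta$ of the averages.

**Lemma 2.2.** For every $d\ge1$, $\Pr[|\hat\theta-\theta_i|>d\eta]\le e^{-\ell}d^{-2}$. The expected number of samples is $O(\ell\,c_i(\eta))$.

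We call an estimate *$d$-accurate* if its error is at most $d\eta$, and *accurate* if it is $1$-accurate.

### 2.2 Comparing an Arm with a Threshold

The next procedure rejects bad arms cheaply and accepts an arm only on strong evidence. Its random skipping is a variant of the random threshold of Jin et al. (2021).

> **Algorithm 3:** Challenge$(i,x,m)$, for an integer $m\ge1$, with parameters $\eta,\lambda$
> 1. With probability $1/m$, go directly to Line 3.
> 2. For $r=1,\dots,m$: if Est$(i,\eta,r\lambda)\le x+5\eta$, reject and stop.
> 3. Let $y\leftarrow$ Est$(i,\eta,m\lambda)$. Accept with value $y$ if $y\ge x+3\eta$, and reject otherwise.

**Lemma 2.3.** For every $d\ge1$:

(a) If $\theta_i>x+(5+d)\eta$, the probability of rejection is at most $3e^{-\lambda}d^{-2}$.

(b) The probability of accepting with a value that is not $d$-accurate is at most $e^{-m\lambda}d^{-2}$.

(c) The expected number of samples is $O\big(\lambda c_i(\eta)(1+m^3\Pr[\text{accept}])\big)$.

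### 2.3 Weighted Streams

Sections 3 and 4 treat a fixed nonempty stream in which arm $i$ carries an arbitrary weight $w_i>0$, revealed on arrival. There, $\theta^*$ is the largest mean in that stream. Define
$$W_{k,i}=w_k+\dots+w_i,\qquad V=\sum_iw_i,\qquad Q=\sum_i\frac{c_i(\eta)^2}{w_i}.$$
For $u\ge1$, let $\langle u\rangle=1+\lfloor\log_2u\rfloor$. Since $e^\lambda\ge4$,
$$e^{-\lambda\langle u\rangle}\le4e^{-\lambda}u^{-2},\qquad\text{and also}\qquad\langle u\rangle^6=O(u).\tag{1}$$
By the Cauchy–Schwarz inequality,
$$\sum_iw_iz_i^2=O(V)\quad\Longrightarrow\quad\sum_ic_i(\eta)z_i=O\big(\sqrt{QV}\big).\tag{2}$$

Given $R\in[1,\infty]$, we say that $k$ is *live at* $i$ if $k\le i$ and $W_{k,i}\le Rw_k$. The *depth* of arm $k$ is
$$D_k=\sum_{j\text{ live at }k}(w_j/W_{j,k})^2\ \ge 1 .$$
It can be computed when $k$ arrives.

**Lemma 2.4.** For all arms $k$ and $g$:

(a) $\sum_{i>k:\ k\text{ live at }i}(w_i/W_{k,i})^2\le\ln R$.

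(b) $\sum_{i\ge k}(w_i/W_{k,i})^2\le2+\ln(w_{\max}/w_{\min})$.

(c) $\sum_jw_jD_j\le2V$.

(d) $\sum_{j\text{ live at }g}(w_j/W_{j,g})^2D_j^{-2}\le2$.

## 3 Warm-Up: One Arm of Memory

*Step $i$* is the processing of arm $i$. Scan remembers only the name $k$ of a leader and an estimate $x$ of its mean.

> **Algorithm 4:** Scan$(\eta,\lambda)$
> 1. Set $k\leftarrow1$ and $x\leftarrow-\infty$.
> 2. For each arriving arm $i$, run Challenge$(i,x,\langle W_{k,i}/w_i\rangle)$. If it accepts with value $y$, set $(k,x)\leftarrow(i,y)$. In either case, discard arm $i$.
> 3. At the end of the stream, report $(k,x)$.

**Theorem 3.1.** Let $F\ge2+\ln(w_{\max}/w_{\min})$. With probability at least $1-65Fe^{-\lambda}$, the reported pair satisfies $|x-\theta_k|\le\eta$ and $\theta_k\ge\theta^*-7\eta$. The expected number of samples is $O(\lambda\sqrt{QV})$.

*Proof.* The leader does not change between acceptances. So by Lemma 2.3(b), (1) and Lemma 2.4(b), conditionally on the history before any step,
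$$\Pr[\text{there is a next acceptance and it is not $d$-accurate}]\le4Fe^{-\lambda}d^{-2}.\tag{3}$$

As in the corrected analysis of Jin et al. (2021), we classify arms by their distance from $\theta^*$. For $d=1,2,4,\dots$, let $g_d$ be the first arm with mean at least $\theta^*-8d\eta$. Let $\mathcal E_d$ be the event that

- $g_d$ is not rejected against a value $x<\theta_{g_d}-(5+d)\eta$, and
- the first $7d$ acceptances from step $g_d$ on (all of them, if there are fewer) are $d$-accurate.

Lemma 2.3(a) and (3) give $\Pr[\mathcal E_d^c]\le31Fe^{-\lambda}/d$. Fix a best arm $g$. It is rejected against a value $x<\theta^*-6\eta$ with probability at most $3e^{-\lambda}$. These failure probabilities sum to at most $65Fe^{-\lambda}$, and we assume that no failure occurs.

After step $g_d$ we have $x\ge\theta^*-14d\eta$, and every later acceptance raises $x$ by at least $3\eta$. A $7d$-th acceptance would therefore leave $x\ge\theta^*+4d\eta$, which is not $d$-accurate. Hence *all* acceptances from step $g_d$ on are $d$-accurate. Since $g\ge g_1$ and $x$ never decreases, the final value satisfies $x\ge\theta^*-6\eta$.

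Let $k$ be the final leader, and let $d\ge 1$ be the least power of two with $\theta_k\ge\theta^*-8d\eta$. Then $k\ge g_d$, so $|x-\theta_k|\le d\eta$ and $\theta_k\ge\theta^*-(6+d)\eta$. If $d\ge2$, then $6+d\le4d$, contradicting minimality. So $d=1$, which proves the first claim.

For the second claim, let $m_i$ be the value of $m$ used for arm $i$, and put $z_i=1+m_i^3\mathbf 1\{i\text{ is accepted}\}$. By Lemma 2.3(c), the expected number of samples is $O(\lambda)\,\mathbb E\sum_ic_i(\eta)z_i$. If $i$ is accepted against leader $k$, then $w_im_i^6=O(W_{k,i})$ by (1). Each arm lies in at most two such intervals $[k,i]$. Thus $\sum_iw_iz_i^2=O(V)$ always, and (2) applies. ∎

**Theorem 3.2.** If $\sigma_1^2,\dots,\sigma_n^2$ are given in advance, there is an $(\epsilon,\delta)$-correct algorithm with memory $1$ and overhead $O(\ln\delta^{-1})$.

*Proof.* Take $\eta=\epsilon/7$ and $w_i=c_i(\eta)$, so that $Q=V=O(\Phi)$. Let $D'_i=\sum_{j\ge i}(w_j/W_{i,j})^2$. This is the depth of $i$ in the reversed stream with $R=\infty$. Run Scan with $m_i=\langle D_i'W_{k,i}/w_i\rangle$.

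By (1) and Lemma 2.4(d) for the reversed stream, (3) holds with $F=2$. Moreover, $w_im_i^6=O(W_{k,i}+w_iD'_i)$, so $\sum_iw_iz_i^2=O(V)$ by Lemma 2.4(c). The rest of the preceding proof is unchanged, and we take $\lambda=\ln(130/\delta)$. ∎

## 4 Reducing the Total Weight with One Stored Arm

Filter stores one arm, the *king*. When the weight that has gone by exceeds $R$ times the king's own, the king is *forwarded* to the next stage. A king therefore has to survive only about $\ln R$ scales of challengers.

This rule creates a difficulty. Each forwarding restarts the competition, so the monotonicity used for Scan is lost. The best arm could be blocked by any of many earlier kings whose mean was overestimated. To control all of them at once, we re-estimate the king whenever the accumulated weight doubles, and we raise its confidence according to its depth.

> **Algorithm 5:** Filter$(\eta,\lambda,R)$, for $R\ge128$
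> 1. The first arm becomes king.
> 2. When a later arm $i$ arrives and $k$ is king:
>    - If $k$ is not live at $i$, forward $k$ together with its weight, and make $i$ king.
>    - Otherwise, let $s=\langle W_{k,i}/w_k\rangle$. If $x_{k,s}$ is not yet defined, set $x_{k,s}\leftarrow$ Est$(k,\eta,s\lambda+2\ln D_k)$. Run Challenge$(i,x_{k,s},\langle W_{k,i}/w_i\rangle)$. On acceptance, discard $k$ and make $i$ king. On rejection, discard $i$.
> 3. At the end of the stream, report the king $k$ with the value Est$(k,\eta,\lambda)$.

**Theorem 4.1.** Filter has the following three properties.

(a) The forwarded arms always have total weight at most $2V/R$.

(b) With probability at least $1-40e^{-\lambda}\ln R$, the reported value is accurate, and some forwarded or reported arm has mean at least $\theta^*-7\eta$.

(c) The expected number of samples is $O(\lambda\sqrt{QV})$.

For a king $k$, let $k^+$ be the next king, or the last arm of the stream if there is no next king. Each arm lies in at most two intervals $[k,k^+]$, so
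$$\sum_{\text{kings }k}W_{k,k^+}\le2V.\tag{4}$$
A forwarded king has $w_k<W_{k,k^+}/R$, which proves (a). The next two subsections prove (b) and (c).

### 4.1 Correctness

Fix a best arm $g$. The *critical period* starts after step $g$ and lasts until the next forwarding or the end of the stream. We exclude four bad events.

1. Some $x_{k,s}$ with $k$ live at $g$ and $s\ge\langle W_{k,g}/w_k\rangle$ is computed and is inaccurate. These pairs $(k,s)$ depend only on the weights. By Lemma 2.2, (1) and Lemma 2.4(d), the probability is at most
$$\sum_{k\text{ live at }g}D_k^{-2}\cdot8e^{-\lambda}(w_k/W_{k,g})^2\le16e^{-\lambda}.$$

2. Arm $g$ is rejected against a value below $\theta^*-6\eta$. By Lemma 2.3(a), the probability is at most $3e^{-\lambda}$.

3. One of the first eight acceptances in the critical period has an inaccurate value, or crowns an arm $i$ for which some $x_{i,s}$ is later inaccurate. Condition on the history at the start of the period, or at the preceding acceptance. This fixes the king. By Lemma 2.3(b), (1) and Lemma 2.4(a), the next accepted value in the period is inaccurate with probability at most $4e^{-\lambda}\ln R$. The estimates of the new king add at most $\sum_{s\ge1}e^{-s\lambda}\le2e^{-\lambda}$. The total is at most $(32\ln R+16)e^{-\lambda}$.

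4. The reported value is inaccurate. The probability is at most $e^{-\lambda}$.

The sum is $(36+32\ln R)e^{-\lambda}\le40e^{-\lambda}\ln R$.

Suppose that no bad event occurs, and let $k_0$ be the king after step $g$. Either $k_0=g$, or $k_0$ is live at $g$ and has just defeated $g$. In both cases every $x_{k_0,s}$ used from step $g$ on is accurate, and $\theta_{k_0}\ge\theta^*-7\eta$.

Each of the first eight acceptances in the critical period replaces a king $k$ by an arm $i$ with
$$\theta_i\ge y-\eta\ge x_{k,s}+2\eta\ge\theta_k+\eta .$$
Eight of them would produce a mean above $\theta^*$, so there are at most seven. The king that is forwarded or reported at the end of the period therefore has mean at least $\theta_{k_0}$. This proves (b).

### 4.2 Sample Complexity

The challenges cost $O(\lambda\sqrt{QV})$ in expectation, by (4) and the last paragraph of the proof of Theorem 3.1.

For a king $k$, let $S_k=\langle W_{k,k^+}/w_k\rangle$ and $z_k=S_k(S_k+\ln D_k)$. Put $z_k=0$ for all other arms. Only estimates $x_{k,s}$ with $s\le S_k$ are computed, each at most once. By Lemma 2.2, all estimates of kings, including the reported one, cost $O(\lambda)\,\mathbb E\sum_kc_k(\eta)z_k$ in expectation. For each king,
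$$z_k^2\le3S_k^4+\ln^4D_k=O(W_{k,k^+}/w_k+D_k).$$
By (4) and Lemma 2.4(c), $\sum_kw_kz_k^2=O(V)$. Now (2) gives (c). ∎

## 5 The Main Variance-Dependent Algorithm

For $j=1,\dots,M$, define
$$r_j=\ln^{(2(M-j+1))}\epsilon^{-1},\qquad\eta_j=\frac{\epsilon}{8\cdot2^j},\qquad\lambda_j=\ln\frac{65\cdot2^jF_j}{\delta}.$$
Here $F_M=2+\ln(2/\epsilon)$, and for $j<M$ we set $R_j=128\,r_{j+1}^2$ and $F_j=\ln R_j$.

> **Algorithm 6:** VD-Stream$(\epsilon,\delta,M)$
> 1. Let stage $j$ be Filter$(\eta_j,\lambda_j,R_j)$ for $j<M$, and let stage $M$ be Scan$(\eta_M,\lambda_M)$.
> 2. Give each arriving arm $i$ the weight $w_i\leftarrow$ Weight$(i,\epsilon)$ and pass it to stage $1$. An arm forwarded by stage $j$ enters stage $j+1$ at once.
> 3. At the end of the stream, collect the reports of all stages that received an arm. Output the arm with the largest reported value.

**Theorem 5.1.** VD-Stream has memory $M$, is $(\epsilon,\delta)$-correct, and has overhead $O(\ln\delta^{-1}+\ln^{(2M)}\epsilon^{-1})$.

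The memory holds at most $M-1$ kings and one arm in transit. No arm is in transit when the next one is requested. This proves the memory bound.

The input of stage $j$ is determined by the weights and by the samples and coins of the earlier stages. Conditionally on these, stage $j$ runs with fresh samples on a fixed weighted stream, so Theorems 3.1 and 4.1 apply. The choice of $F_M$ is valid because $w_{\max}/w_{\min}\le2/\epsilon$ by Lemma 2.1.

### 5.1 Correctness

Stage $j$ fails its guarantee with probability at most $65F_je^{-\lambda_j}=\delta/2^j$. Suppose that no stage fails, which has probability at least $1-\delta$.

Each stage with a nonempty input reports or forwards an arm within $7\eta_j$ of the best arm in that input. Hence some reported arm has mean at least $\theta^*-7\sum_j\eta_j\ge\theta^*-7\epsilon/8$. All reported values have error at most $\eta_1=\epsilon/16$. Choosing the largest value therefore loses at most another $\epsilon/8$.

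### 5.2 Sample Complexity

Computing the weights takes at most $4n/\epsilon\le4\Phi$ samples. Let $V=\sum_iw_i$ and $Q=\sum_ic_i(\epsilon)^2/w_i$, summed over the whole stream. By Lemma 2.1,
$$\mathbb E\sqrt{QV}\le\sqrt{\mathbb E[Q]\,\mathbb E[V]}\le\sqrt{10}\,\Phi .$$

Let $Q_j$ and $V_j$ be the quantities of Section 2.3 for the input of stage $j$, at accuracy $\eta_j$. Since $c_i(\eta_j)\le64\cdot4^jc_i(\epsilon)$, and by Theorem 4.1(a),
$$\sqrt{Q_j}\le64\cdot4^j\sqrt Q,\qquad\sqrt{V_j}\le\frac{\sqrt V}{8^{j-1}\,r_2\cdots r_j},$$
where the empty product is $1$.

For $j<M$ we have $F_j\le7\ln^{(1)}r_{j+1}$, and also $F_M\le4\ln\epsilon^{-1}$. So $\ln F_j\le2+r_j$ for all $j$, and $\lambda_j=O(\ln\delta^{-1}+j+r_j)$. The expected cost of all stages is thus
$$O(\Phi)\sum_{j=1}^M2^{-j}\,\frac{\ln\delta^{-1}+j+r_j}{r_2\cdots r_j}=O\big(\Phi(\ln\delta^{-1}+r_1)\big).$$
Since $r_1=\ln^{(2M)}\epsilon^{-1}$, Theorem 5.1 follows. ∎

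**Remark.** The algorithm needs little bookkeeping. To compute depths, a filter remembers only the live arms' weights and running sums. If $j<j'$ are both live at $i$, then $W_{j',i}\le(1-1/R)W_{j,i}$. So at most $1+R\ln(2R/\epsilon)$ arms are live at once, and each stage stores $\mathrm{polylog}(1/\epsilon)$ numbers. If the answer must itself be in memory at the end, one more slot suffices to keep the leader of Scan.

## 6 Conclusion and Future Works

We have determined the trade-off between memory and variance-dependent sample complexity in one pass, for every fixed $M$ and every $\delta\le\min\{0.1,1/(2M)\}$.

Two gaps remain when $M$ is large. The lower bound loses a factor $M^3$. For $\delta>1/(2M)$, it has about $2M/(1-\delta)$ logarithms in place of $2M$. We do not know whether an algorithm can exploit either gap. It would also be interesting to obtain the same sample bounds with high probability, and to treat streams in random order.

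## A Missing Proofs in Section 2

### A.1 Proof of Lemma 2.1

We have $1/\eta\le t\le2/\eta$, and $Z$ is a sum of $t$ independent variables in $[0,\frac12]$, each with mean $\sigma_i^2$. This gives all claims except the last.

Let $\mu=\mathbb E[Z]\ge\sigma_i^2/\eta$. The case $\mu=0$ is immediate. Otherwise $\mathrm{Var}(Z)\le\mu/2$, so Chebyshev's inequality gives $\Pr[Z\le\mu/2]\le2/\mu$. Therefore
$$\mathbb E\frac1{1+Z}\le\min\Big\{1,\frac4\mu\Big\}\le\frac5{1+\mu}\le\frac5{\eta\,c_i(\eta)} .\qquad∎$$

### A.2 Proof of Lemma 2.2

By Chebyshev's inequality and Lemma 2.1, one trial errs by more than $d\eta$ with probability at most
$$\mathbb E\Big[\frac{\sigma_i^2}{60\,w\,d^2\eta^2}\Big]\le\frac1{12d^2}.$$
Let $h=\lceil\ell\rceil$. The median errs by more than $d\eta$ only if at least $h$ trials do. This has probability at most $4^h(12d^2)^{-h}\le e^{-\ell}d^{-2}$. By Lemma 2.1, each trial costs $O(c_i(\eta))$ in expectation. ∎

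### A.3 Proof of Lemma 2.3

In (a), rejection requires an estimate that is not $d$-accurate. By Lemma 2.2, this has probability at most $d^{-2}(\sum_{r\ge1}e^{-r\lambda}+e^{-m\lambda})\le3e^{-\lambda}d^{-2}$. Part (b) is Lemma 2.2 applied to Line 3.

For (c), suppose first that $\theta_i<x+4\eta$. Round $r$ of Line 2 is then passed with probability at most $e^{-r\lambda}$. The expected cost is at most
$$O(\lambda c_i(\eta))\Big(1+\sum_{r\ge2}re^{-(r-1)\lambda}+m\Big(\frac1m+e^{-m\lambda}\Big)\Big)=O(\lambda c_i(\eta)).$$

Now suppose that $\theta_i\ge x+4\eta$. The arm is accepted whenever Line 2 is skipped and $y$ is accurate, so $\Pr[\text{accept}]\ge1/(2m)$. The expected cost is $O(\lambda c_i(\eta)m^2)$, and $m^2\le2m^3\Pr[\text{accept}]$. ∎

### A.4 Proof of Lemma 2.4

For $i>k$, the interval $[W_{k,i-1},W_{k,i}]$ has length $w_i$. At each point $t$ of it, $w_i/W_{k,i}^2\le\min\{1/t,\,w_{\max}/t^2\}$. Integrating $1/t$ over $[w_k,Rw_k]$ gives (a). Integrating the minimum over $[w_{\min},\infty)$ and adding the term $i=k$ gives (b).

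For (c), we exchange the order of summation:
$$\sum_kw_kD_k\le\sum_jw_j^2\sum_{k\ge j}\frac{w_k}{W_{j,k}^2}\le\sum_jw_j^2\Big(\frac1{w_j}+\int_{w_j}^\infty\frac{dt}{t^2}\Big)=2V .$$

For (d), let $k_1<k_2<\cdots$ be the arms live at $g$. Put $v_l=(w_{k_l}/W_{k_l,g})^2$ and $P_l=v_1+\dots+v_l$. For $l'\le l$ we have $W_{k_{l'},k_l}\le W_{k_{l'},g}$. So $k_{l'}$ is live at $k_l$ and contributes at least $v_{l'}$ to $D_{k_l}$. Thus $D_{k_l}\ge\max\{1,P_l\}$, and
$$\sum_l\frac{v_l}{D_{k_l}^2}\le\int_0^\infty\frac{dt}{\max\{1,t\}^2}=2 .\qquad∎$$

## B The Lower Bound

**Theorem B.1.** Suppose an $(\epsilon,\delta)$-correct algorithm has memory $M$ and overhead $\rho$. For every integer $L$ with $(1-\delta)L\ge M-\frac12$,
$$\rho\ge\max\Big\{\frac{\ln\delta^{-1}}{64},\ \frac{\ln^{(2L)}\epsilon^{-1}}{384L^3}\Big\}.$$

We may assume that the algorithm reads the whole stream, since this costs no samples. Step $p$ runs from the arrival of arm $p$ to the next request. At the end of each step, at most $M-1$ arms are in memory. We will use the bound
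$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\gamma),\mathrm{Ber}(\tfrac12)\big)\le4\gamma^2,\tag{5}$$
whose right side is the $\chi^2$-divergence.

For the first term, let arm 1 be the constant $\frac12+2\epsilon$ and let arm 2 be $\mathrm{Ber}(\frac12+4\epsilon)$. Then $\Phi\le1/(2\epsilon^2)$. Arm 2 is output with probability at least $0.9$. If it is replaced by $\mathrm{Ber}(\frac12)$, it is output with probability at most $\delta$. Lemma C.1 and (5) give
$$64\epsilon^2\cdot\frac{\rho}{2\epsilon^2}\ge0.9\ln\delta^{-1}-\ln2\ge\tfrac12\ln\delta^{-1}.$$
Hence $\rho\ge\frac1{64}\ln\delta^{-1}\ge\frac1{28}$.

For the second term, let $\beta=128\rho L^3\ge4$, and suppose for contradiction that
$$\ln^{(2L)}\epsilon^{-1}>3\beta .\tag{6}$$

### B.1 The Hard Instances

Set $t_L=1$, and for $j=L,\dots,1$ define
$$K_j=\big\lceil\exp(\beta2^{t_j})\big\rceil,\qquad t_{j-1}=1+K_jt_j .$$
Then $3t_{L-1}\le3(2+e^{2\beta})\le e^{3\beta}$. For $1\le j<L$ we have $t_j\ge\beta$, and so
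$$3t_{j-1}\le9t_j\exp(t_j2^{t_j})\le\exp(\exp(3t_j)).$$
Thus $3t_0$ is at most the $(2L-1)$-fold exponential of $3\beta$. By (6),
$$L\le t_0\le\tfrac13\ln\epsilon^{-1}.\tag{7}$$

**Arms.** The stream has $t_0$ arms. Let $u_p^2=2^{p-t_0}/4$. Arm $p$ *at level* $l\in\{0,\dots,L\}$ takes the values $\frac12\pm u_p$ with probabilities $\frac12\pm l\epsilon/u_p$. By (7), $u_1^2\ge\sqrt\epsilon$ and $L\epsilon/u_1\le\frac13\epsilon^{3/4}\ln\epsilon^{-1}<\frac14$, so these distributions are well defined. The mean is $\frac12+2l\epsilon$, and the variance lies in $[u_p^2/2,u_p^2]$.

**Windows.** Let $J_0=\{1,\dots,t_0\}$. Given $J_{j-1}$, remove its first position and split the rest into $K_j$ intervals of length $t_j$. Let $J_j$ be a uniformly random one of these, with first position $a_j$ and last position $b_j$. Then $a_1<\dots<a_L=b_L$.

**Instances.** For $0\le j\le L$, instance $I_j$ has arm $a_l$ at level $l$ for $1\le l\le j$, and all other arms at level $0$. It depends only on $J_1,\dots,J_j$. For $j\ge1$, its only $\epsilon$-optimal arm is $a_j$. We write $P_j$ for probability over both the windows and the run on $I_j$.

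**Lemma B.2.** Fix the windows and any instance $I_l$. The expected number of samples up to the end of step $q$ is at most $3\rho u_q^2/\epsilon^2$.

*Proof.* Up to that moment, the run is the same as on the stream consisting of the first $q$ arms. For that stream, $\Phi\le2u_q^2/\epsilon^2+q/\epsilon$. By (7), $q\le\epsilon^{-1/2}\le u_q^2/\epsilon$. ∎

By (5), the divergence of arm $p$ at any level from arm $p$ at level $0$ is at most $4L^2\epsilon^2/u_p^2$. For $p\in J_j$ we have $u_{b_j}^2/u_p^2\le2^{t_j-1}$. By Lemma B.2, the samples drawn from arms of $J_j$ up to the end of step $b_j$ therefore carry total expected divergence at most
$$\kappa_j=6\rho L^22^{t_j}$$
from level $0$. Since $\rho\ge\frac1{28}$, we have $\ln2\le10\rho L^22^{t_j}$, and hence
$$\frac{\kappa_j+\ln2}{\ln K_j}\le\frac{16\rho L^2}{\beta}=\frac1{8L}.\tag{8}$$

### B.2 Every Planted Arm Is Kept

**Lemma B.3.** For $1\le j\le L$, let $\mathcal D_j$ be the event that $a_j$ is discarded by the end of step $b_j$. Then $P_j(\mathcal D_j)\le\delta+\frac1{8L}$.

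*Proof.* Let $\mathcal C=\mathcal D_j\cap\{\text{the output is }a_j\}$. Instance $I_{j-1}$ does not depend on $J_j$. Given $J_1,\dots,J_{j-1}$, the position $a_j$ is uniform over $K_j$ values. So $P_{j-1}(\mathcal C)\le1/K_j$.

Fix the windows. Stop the run at the end of step $b_j$ if $a_j$ is still in memory, and let it finish otherwise. The stopped run determines whether $\mathcal C$ occurs, and it never samples $a_j$ after step $b_j$. The instances $I_j$ and $I_{j-1}$ differ only in arm $a_j$, so the divergence between the stopped runs is at most $\kappa_j$.

Corollary C.2 and (8) give $P_j(\mathcal C)\le\frac1{8L}$. On $I_j$, the output differs from $a_j$ with probability at most $\delta$. ∎

**Lemma B.4.** For $1\le j<L$, let $\mathcal B_j$ be the event that $a_j$ is discarded during a step in $J_{j+1}$. Then $P_L(\mathcal B_j)\le\frac1{8L}$.

*Proof.* An arm is discarded at most once, the $K_{j+1}$ possible windows are disjoint, and $I_j$ does not depend on which is chosen. So $P_j(\mathcal B_j)\le1/K_{j+1}$.

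Fix the windows and stop the run at the end of step $b_{j+1}$. This determines whether $\mathcal B_j$ occurs. The instances $I_L$ and $I_j$ differ only on arms of $J_{j+1}$, which are at level $0$ in $I_j$. The divergence is therefore at most $\kappa_{j+1}$, and we apply Corollary C.2 and (8). ∎

*Proof of Theorem B.1.* Run the algorithm on $I_L$ and inspect its memory at the end of step $a_L$. By Lemma B.3, arm $a_L$ is missing with probability at most $\delta+\frac1{8L}$.

Let $j<L$. Since $a_L\in J_{j+1}$, arm $a_j$ is missing only if $\mathcal B_j$ occurs or $a_j$ was discarded before $a_{j+1}$ arrived. The latter event has the same probability under $P_L$ and $P_j$, because the two instances agree before position $a_{j+1}$. It is also contained in $\mathcal D_j$. By Lemmas B.3 and B.4, $a_j$ is missing with probability at most $\delta+\frac1{4L}$.

The expected number of arms in memory is therefore at least
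$$(1-\delta)L-\tfrac14\ge M-\tfrac34>M-1 .$$
This is impossible at the end of a step, so (6) is false. ∎

**Remark.** The scales $u_p$ are the same in all the instances, so announcing $u_p$ when arm $p$ arrives changes nothing. Up to constants, the theorem also holds if the algorithm is told that there are exactly $n=\lceil\ln\epsilon^{-1}\rceil$ arms. To see this, pad every stream above, including the prefixes in Lemma B.2, with constant-zero arms. The proof of that lemma is unchanged because $n\le\epsilon^{-1/2}$.

## C Change of Distribution Lemma

Let $\mathrm{kl}(p,q)=\mathrm{KL}(\mathrm{Ber}(p),\mathrm{Ber}(q))$. Since the binary entropy is at most $\ln 2$, we have $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$.

**Lemma C.1 (Kaufmann et al., 2016, Lemma 1).** Let $I=(\nu_i)$ and $I'=(\nu'_i)$ be instances in which $\nu_i$ and $\nu_i'$ are mutually absolutely continuous for each $i$. Let $\tau$ be an almost surely finite stopping time of an algorithm, and let $N_i(\tau)$ count the samples of arm $i$ up to $\tau$. For every event $\mathcal E$ determined by the run up to $\tau$,
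$$\sum_i\mathbb E_I[N_i(\tau)]\,\mathrm{KL}(\nu_i,\nu_i')\ge\mathrm{kl}\big(\Pr\nolimits_I[\mathcal E],\Pr\nolimits_{I'}[\mathcal E]\big).$$

We call the left side the *divergence* between the stopped runs. Averaging gives the following standard form of Fano's inequality.

**Corollary C.2.** Let $(I,I',\tau,\mathcal E)$ be drawn at random, with divergence always at most $\kappa$. If the average of $\Pr_{I'}[\mathcal E]$ is at most $1/K$ for some $K>1$, then the average of $\Pr_I[\mathcal E]$ is at most $(\kappa+\ln2)/\ln K$.

*Proof.* Let $p$ and $q$ be the averages of $\Pr_I[\mathcal E]$ and $\Pr_{I'}[\mathcal E]$. By Lemma C.1 and the joint convexity of $\mathrm{kl}$, we have $\kappa\ge\mathrm{kl}(p,q)\ge p\ln K-\ln2$. ∎
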